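# Smoothness Thresholds for Dropping the Regularization in the Outer Quadratic Approximation Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ball-relaxed method of Taddele, Kumam, Gibali and Kumam obtains strong convergence from regularization parameters with $\sum\alpha_n=\infty$. We ask when summable parameters suffice. We consider consistent problems with any finite number of strongly convex constraints and with output sets of nonempty interior. The output gradients have modulus of continuity $r\kappa(\log(1/r))$, and the operators satisfy $\|T_jx\|\le K\|T_lx\|^\theta$ on the unit ball. Put $L=1+\log\kappa$. For $1/2<\theta<1$, strong convergence on the whole class is equivalent to $\int^\infty dt/(tL(t))=\infty$. For $0<\theta<1/2$, it holds if $\kappa(t)=O(\log t)$ and fails if $\kappa(t)\ge(\log t)^{2+\varepsilon}$ for large $t$. At the endpoints, the exact conditions are $\int^\infty dt/L(t)^2=\infty$ for $\theta=1$ and boundedness of $\kappa$ for $\theta=0$. Each counterexample works for every summable parameter sequence, from a suitable starting point.

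**Keywords.** Ball relaxation; Counterexample; Multiple output sets; Split feasibility problem; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K05, 90C25.

## 1. Introduction

The split feasibility problem of Censor and Elfving [5] asks for $x\in C$ with $Tx\in Q$. Byrne's CQ algorithm [4] solves it by projecting onto $C$ and $Q$. Yang [15] replaced these sets by half-spaces. For sublevel sets of strongly convex functions, Yu, Zhan and Wang [16] used balls $C_n\supseteq C$ and $Q_n\supseteq Q$, and proved weak convergence of
$$x_{n+1}=P_{C_n}\big(x_n-\tau_nT^*(I-P_{Q_n})Tx_n\big).\tag{1.1}$$

Reich, Truong and Mai [12] allowed several operators $T_j:H\to H_j$. Taddele, Kumam, Gibali and Kumam [13] then applied ball relaxations to the problem
$$\text{find }x\in\Omega:=\Big(\bigcap_{i=1}^NC_i\Big)\cap\Big(\bigcap_{j=1}^MT_j^{-1}(Q_j)\Big).\tag{1.2}$$
Their method multiplies the point by $1-\alpha_n$ before projecting, where $\alpha_n\to0$ and $\sum\alpha_n=\infty$. This gives strong convergence to $P_\Omega0$ [13, Theorem 3.1]. We ask how far the condition $\sum\alpha_n=\infty$ can be removed if any solution is acceptable as the strong limit.

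For general convex data, strong convergence can fail. Baillon [1] showed this for gradient flows and Hundal [6] for alternating projections. Bauschke and Tung [2] recently gave simpler examples. On the positive side, Bruck [3] proved strong convergence of gradient flows of even convex functions; see also Okochi [10]. These results do not decide our question: the counterexamples are not built from strongly convex constraints, and (1.2) has no symmetry.

The answer depends on the smoothness of the output functions and on an exponent $\theta\in[0,1]$ such that
$$\|T_jx\|\le K\|T_lx\|^\theta\qquad\text{for all }j,l\text{ and }\|x\|\le1.\tag{1.3}$$
Equal operators have $\theta=1$, and $\theta=0$ is no restriction. If $\|T_jx\|$ is equivalent to the norm of order $-s_j<0$ in a Hilbert scale, interpolation gives (1.3) with $\theta=\min s_j/\max s_j$.

Suppose that the problem is consistent, the constraint functions are strongly convex, and the output sets have nonempty interior. Let the output gradients have modulus $r\kappa(t)$, where $t=\log(1/r)$. The precise assumptions are (SA1)–(SA3) below. For summable $\alpha_n$ and unrestricted $M$, our results give the following, for any $p,\varepsilon>0$ with $\varepsilon<1/2$.

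| Exponent | Always strongly convergent if $\kappa(t)$ grows like | Counterexample if $\kappa(t)$ grows like |
|---|---|---|
| $\theta=1$ | $\exp(t^{1/2})$ | $\exp(t^{1/2+\varepsilon})$ |
| $1/2<\theta<1$ | $t^p$ | $\exp((\log t)^{1+\varepsilon})$ |
| $0<\theta<1/2$ | $\log t$ | $(\log t)^{2+\varepsilon}$ |
| $\theta=0$ | $1$ | any unbounded function |

The first, second and fourth rows come from necessary and sufficient conditions. Our main subject is the intermediate range: the exact test for $1/2<\theta<1$ and the change of scale across $\theta=1/2$. The endpoints follow from the same tools and complete the picture.

Section 2 collects the tools. Section 3 states the results and proves convergence, and Section 4 constructs the counterexamples.

## 2. Preliminaries

All Hilbert spaces are real. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the running indices and points, and $a\asymp b$ if also $b\lesssim a$. Positive and negative parts are denoted by $a^\pm\ge0$, coordinatewise for vectors.

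**Definition 2.1.** A *modulus* is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)\ge r$. For $t\ge0$, put
$$\kappa(t)=e^t\omega(e^{-t}),\qquad L(t)=1+\log\kappa(t).$$
A differentiable function $q$ is *$\omega$-smooth* if $\|\nabla q(y)-\nabla q(y')\|\lesssim\omega(\|y-y'\|)$.

Since $\omega$ is nondecreasing and $\omega(r)/r$ is nonincreasing, for $r,s,t\ge0$,
$$1\le\kappa(t)\le\kappa(t+s)\le e^s\kappa(t),\qquad \omega(r)\le\kappa(t)(r+e^{-t}).\tag{2.1}$$

**Lemma 2.1.** (Opial [11]) *Let $\Omega\neq\emptyset$. If $\|x_n-z\|$ converges for every $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

**Lemma 2.2.** (Tucker [14]) *For finitely many linear functionals $b_j$ on $H$, there are $\mu_j\ge0$ and $f\in H$ with $\sum_j\mu_jb_j=0$, $b_j(f)\ge0$ and $\mu_j+b_j(f)>0$ for all $j$.*

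**Lemma 2.3.** *Let $q$ be differentiable and $\varpi$-strongly convex, with $\inf q<0$. Put $\eta=\nabla q(y)$ and*
$$B=\{y':q(y)+\langle\eta,y'-y\rangle+\tfrac\varpi2\|y'-y\|^2\le0\}.$$
*If $q(y)\le0$, then $P_By=y$. Otherwise $y-P_By=s\,q(y)\eta/\|\eta\|^2$ for some $s\in[1,2]$.*

*Proof.* The ball $B$ contains $\{q\le0\}$. Its centre is $y-\eta/\varpi$ and its radius is $\varpi^{-1}(\|\eta\|^2-2\varpi q(y))^{1/2}$. For $q(y)>0$, this gives $s=2/\big(1+(1-2\varpi q(y)/\|\eta\|^2)^{1/2}\big)$. □

The next lemma bounds a squared displacement by an additive quantity. Estimates of this kind for products of linear projections were studied by Kirchheim, Kopecká and Müller [7].

**Lemma 2.4.** *For each integer $p\ge0$ there is a constant $C_p$ with the following property. Let $z_0,\dots,z_n\in H$ and $\varepsilon_s,u_{j,s},b_{j,s}\ge0$, $1\le j\le p$. Put*
$$D(s,t)=\|z_t-z_s\|^2,\qquad E[s,t]=\sum_{i=s}^t\varepsilon_i,\qquad U_j(s,t)=\sum_{i=s+1}^tu_{j,i}.$$
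*Suppose that, for all $s<t$ and all $j$,*

(a) $D(s,s+1)\le E[s,s+1]$;

(b) $U_j(s,t)b_{j,t}\le D(s,t)+E[s,t]$;

(c) $D(s,t)\le E[s,t]+4\sum_jU_j(s,t)b_{j,t}$.

*Then $D(0,n)\le C_pE[0,n]$.*

*Proof.* We use induction on $p$. The case $p=0$ is (c). Let $p\ge1$. After truncating the sequence, we may assume that $\Delta:=D(0,n)=\max_tD(0,t)$. We may also assume that $\Delta>16E[0,n]$.

Let $a$ be the last index with $D(0,a)\le\Delta/4$. By (a) and the triangle inequality, $D(a+1,n)\ge\Delta/16$. By (c), the sets
$$S_j=\{t>a:\ U_j(0,t)b_{j,t}\ge\Delta/(32p)\}$$
cover $\{a+1,\dots,n\}$. By (b), $U_j(0,t)b_{j,t}\le2\Delta$ for all $t$. As $U_j(0,\cdot)$ is nondecreasing,
$$b_{j,t}\le64p\,b_{j,s}\qquad(s\in S_j,\ t\ge s).\tag{2.2}$$

We claim that $D(s,t)\le A_jE[s,t]$ whenever $\{s,\dots,t\}\subseteq S_1\cup\dots\cup S_j$, with $A_j$ depending only on $j$ and $p$. The case $j=p$ proves the lemma. The case $j=0$ is vacuous, with $A_0=0$.

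Assume the claim for $j-1$, and let $s_0<\dots<s_r$ be the elements of $S_j$ in $[s,t]$. If there are none, we are done. If no element of $S_j$ lies strictly between $s'<t'$ in $[s,t]$, then (a) and the claim for $j-1$ give
$$D(s',t')\le A'E[s',t'],\qquad A'=3(A_{j-1}+2).\tag{2.3}$$
By (2.2), (b) and (2.3), for $i<i'$,
$$U_j(s_i,s_{i'})b_{j,s_{i'}}\le64p\sum_{l=i+1}^{i'}U_j(s_{l-1},s_l)b_{j,s_l}\le64p(A'+1)\sum_{l=i+1}^{i'}E[s_{l-1},s_l].$$
Put $A''=1+256p(A'+1)$, $\varepsilon'_0=0$ and $\varepsilon'_l=A''E[s_{l-1},s_l]$. With these weights, $z_{s_0},\dots,z_{s_r}$ satisfy (a)–(c) with the index $j$ removed. Hence $D(s_0,s_r)\le2C_{p-1}A''E[s,t]$. Applying (2.3) to the two end pieces proves the claim. □

## 3. Main Result

Let $C_i=\{c_i\le0\}$, $Q_j=\{q_j\le0\}$ and $g_j=q_j\circ T_j$. We denote by $\mathcal P(\theta,\omega)$ the class of problems (1.2), with arbitrary $N$ and $M$, that satisfy the following.

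(SA1) Each $c_i:H\to\mathbb R$ is $\lambda_i$-strongly convex, $\lambda_i>0$, and subdifferentiable, and $\partial c_i$ is bounded on bounded sets.

(SA2) Each $q_j:H_j\to\mathbb R$ is $\varpi_j$-strongly convex, $\varpi_j>0$, and $\omega$-smooth, and $\inf q_j<0$.

(SA3) The bounded linear operators $T_j$ satisfy (1.3) for some $K$, and $\Omega\ne\emptyset$.

With $\xi_{i,n}\in\partial c_i(x_n)$, the outer balls are
$$C_{i,n}=\{x:c_i(x_n)+\langle\xi_{i,n},x-x_n\rangle+\tfrac{\lambda_i}2\|x-x_n\|^2\le0\},$$
$$Q_j[x]=\{y:g_j(x)+\langle\nabla q_j(T_jx),y-T_jx\rangle+\tfrac{\varpi_j}2\|y-T_jx\|^2\le0\}.$$
For fixed weights $\beta_j>0$ with sum one, put
$$V(x)=\sum_j\beta_jT_j^*(I-P_{Q_j[x]})T_jx,\qquad F(x)=\sum_j\beta_j\|(I-P_{Q_j[x]})T_jx\|^2.$$

**Algorithm 1**

**Step 0.** Take $x_0\in H$ and weights $\delta_i^n$ with $\sum_i\delta_i^n=1$ and $\inf_{i,n}\delta_i^n>0$. Take parameters such that

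**(A1)** $\rho_n\in[\rho,2-\rho]$ for some $\rho>0$; **(A2)** $\alpha_n\in[0,1)$ and $\sum_n\alpha_n<\infty$.

**Step 1.** For $n=0,1,\dots$, compute
$$x_{n+1}=\sum_{i=1}^N\delta_i^nP_{C_{i,n}}\big((1-\alpha_n)(x_n-\tau_nV(x_n))\big),\qquad\tau_n=\frac{\rho_nF(x_n)}{\Theta_n^2},$$
where $\|V(x_n)\|\le\Theta_n\le\max\{1,\|V(x_n)\|\}$. Set $\tau_n=0$ if $V(x_n)=0$.

**Remark 3.1.** The largest $\Theta_n$ gives the iteration of [13], with summable $\alpha_n$. The smallest, with $\alpha_n=0$ and $N=M=1$, gives the self-adaptive method (1.1) of [16].

### 3.1. Convergence Analysis

On a bounded set, $\|\nabla q_j\|$ is bounded above. It is also bounded away from zero where $q_j>0$, by convexity and $\inf q_j<0$. So Lemma 2.3 gives
$$V(x)=\sum_j\nu_j(x)\nabla g_j(x),\qquad\nu_j(x)\asymp g_j^+(x)\ \text{ on bounded sets}.$$
Let $J\subseteq\{1,\dots,M\}$ be nonempty and $G=\max_{j\in J}g_j^+$. By convexity, for $x$ in a bounded set and all $y,z$,
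$$\sum_{j\in J}\nu_j(x)\langle\nabla g_j(x),y-x\rangle\le G(y)\sum_{j\in J}\nu_j(x),\tag{3.1}$$
$$G(x)\sum_{j\in J}\nu_j(x)\lesssim\sum_{j\in J}\nu_j(x)g_j(x)\le\sum_{j\in J}\nu_j(x)\langle\nabla g_j(x),x-z\rangle\quad\text{if }G(z)=0.\tag{3.2}$$

**Lemma 3.1.** *Assume (SA1)–(SA3). Any sequence generated by Algorithm 1 converges weakly to some $x^*\in\Omega$, and $g_j^+(x_n)\to0$ for all $j$. Suppose that the convergence is not strong. Put*
$$J=\{j:g_j(x^*)=0\},\qquad u_{j,n}=\tau_n\nu_j(x_n),\qquad d_n=\sum_{j\in J}u_{j,n}\nabla g_j(x_n).$$
*Then:*

(1) *$\|x_n-x^*\|^2$ has bounded variation and a positive limit;*

(2) *$\sum_n\langle d_n,x_n-x^*\rangle<\infty$ and $\sum_n\|x_{n+1}-x_n+d_n\|<\infty$;*

(3) *$J\ne\emptyset$, and no point satisfies $g_j<0$ for all $j\in J$.*

*Proof.* Let $z\in\Omega$. The projection inequality gives $\langle V(x_n),x_n-z\rangle\ge F(x_n)$. Since $\tau_n\|V(x_n)\|^2\le\rho_nF(x_n)$,
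$$\|x_n-\tau_nV(x_n)-z\|^2\le\|x_n-z\|^2-\rho\tau_n\langle V(x_n),x_n-z\rangle.\tag{3.3}$$
Put $z_n=(1-\alpha_n)(x_n-\tau_nV(x_n))$ and $v_{i,n}=z_n-P_{C_{i,n}}z_n$. Then $\|v_{i,n}\|^2\le\langle v_{i,n},z_n-z\rangle$. By convexity of the squared norm,
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2+\alpha_n\|z\|^2-\rho\tau_n\langle V(x_n),x_n-z\rangle-\sum_i\delta_i^n\langle v_{i,n},z_n-z\rangle.$$
Hence $\|x_n-z\|^2$ has bounded variation, and the subtracted terms are summable.

The $\Theta_n$ are bounded, so $F(x_n)\to0$. Lemma 2.3 then gives $g_j^+(x_n)\to0$. Also $\tau_nV(x_n)\to0$ and $v_{i,n}\to0$, so
$$c_i(x_n)\le\|\xi_{i,n}\|\,\|x_n-P_{C_{i,n}}z_n\|\to0.$$
Weak lower semicontinuity and Lemma 2.1 give $x_n\rightharpoonup x^*\in\Omega$. Statement (1) and the first part of (2) follow.

If $c_i(x^*)=0$ and $\xi\in\partial c_i(x^*)$, then $\frac{\lambda_i}2\|x_n-x^*\|^2\le c_i(x_n)-\langle\xi,x_n-x^*\rangle$, which forces strong convergence. Thus all $c_i$, and all $g_j$ with $j\notin J$, are negative on a ball about $x^*$.

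We now use the classical interior-point argument (see [9]): if $\langle v,x-z'\rangle\ge0$ whenever $\|z'-z\|\le\sigma$, then $\sigma\|v\|\le\langle v,x-z\rangle$. With $z=x^*$, it shows that $\|v_{i,n}\|$ is summable, and so is $u_{j,n}\|\nabla g_j(x_n)\|$ for $j\notin J$. Together with (A2), this proves (2).

If (3) fails, all $g_j$ with $j\in J$ are negative on a ball about some $z$. Then $\sigma\|d_n\|\le\langle d_n,x_n-x^*\rangle+\langle d_n,x^*-z\rangle$. By (2), the right side has bounded partial sums. So $\sum\|x_{n+1}-x_n\|<\infty$, a contradiction. □

Until the end of the proof of Theorem 3.1, suppose that the convergence is not strong. Replace $x_n$ by $x_n-x^*$ and $q_j$ by $q_j(T_jx^*+\cdot)$. Then $x_n\rightharpoonup0$ and $\|x_n\|\to r_\infty>0$. All indices $j$ now lie in $J$, and $G=\max_{j\in J}g_j^+$.

Write $g_j=h_j\circ T_j-b_j$, where
$$b_j(x)=-\langle\nabla g_j(0),x\rangle,\qquad h_j(y)=q_j(y)-\langle\nabla q_j(0),y\rangle\ge\tfrac{\varpi_j}2\|y\|^2.$$
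In particular $b_j\ge-G$. With $\eta_{j,n}=\nabla h_j(T_jx_n)$,
$$-\langle d_n,z\rangle=\sum_ju_{j,n}\big(b_j(z)-\langle\eta_{j,n},T_jz\rangle\big).\tag{3.4}$$

Take $\mu_j$ and $f$ from Lemma 2.2, and put $J_0=\{j:\mu_j>0\}$ and $J_1=J\setminus J_0$. Then $b_j(f)>0$ on $J_1$. Moreover $J_0\neq\emptyset$, since otherwise a small positive multiple of $f$ would contradict Lemma 3.1(3). From $\sum\mu_jb_j=0$ and $b_j\ge-G$, we obtain
$$\|T_jx\|^2+|b_j(x)|\lesssim G(x)\qquad(j\in J_0).\tag{3.5}$$

By (3.2) and Lemma 3.1, we can choose $\Gamma_n>G(x_n)$ with $\Gamma_n\to0$ so that
$$\ell_n:=\langle d_n,x_n\rangle+\Gamma_n\sum_ju_{j,n}+\|x_{n+1}-x_n+d_n\|+\big|\|x_{n+1}\|^2-\|x_n\|^2\big|$$
is summable. Let $n_k$ be the first $n$ with $\Gamma_n\le e^{-2k}$, and put $y_k=x_{n_k}$. Then $n_k\to\infty$, and
$$G(y_k)\le e^{-2k},\qquad e^{-2k}\sum_ju_{j,n}\le\ell_n\quad(n<n_k).\tag{3.6}$$
For $k<m$, put $D(k,m)=\|y_m-y_k\|^2$. Let $E(k,m)$ and $U_j(k,m)$ be the sums of $\ell_n$ and $u_{j,n}$ over $n_k\le n<n_m$. With sums over the same range,
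$$D(k,m)=-2\sum_n\langle d_n,y_m\rangle+O(E(k,m))=2\sum_n\langle d_n,y_k\rangle+O(E(k,m)).\tag{3.7}$$

**Lemma 3.2.** *In this setting, the following hold.*

(1) *$D(k,m)\lesssim(m-k)E(k,m)$.*

(2) *If $n<n_k$, then $u_{j,n}\|\eta_{j,n}\|^2\lesssim\kappa(2k)\ell_n$ and $u_{j,n}\|\eta_{j,n}\|\lesssim\sqrt{\kappa(2k)}\,e^k\ell_n$.*

(3) *$D(k,m)\lesssim\kappa(2m)E(k,m)$.*

(4) *Let $m(k)>k$ and $z_k-y_{m(k)}\to0$. If $|\langle d_n,z_k\rangle|\lesssim\ell_n$ for all $n<n_k$, then $D(k,m(k))\to2r_\infty^2$.*

(5) *If $\theta>0$ and $m(k)\ge2k/\theta$, then $D(k,m(k))\to2r_\infty^2$.*

*Proof.* **(1)** By (3.1) and (3.6), $\langle d_n,y_k\rangle\lesssim\ell_n$ for $n<n_{k+1}$. So (3.7) gives $D(k,k+1)\lesssim E(k,k+1)$. Now use the triangle and Cauchy–Schwarz inequalities.

**(2)** Assume $u_{j,n}>0$ and $\eta_{j,n}\ne0$. Put $W=\langle\nabla g_j(x_n),x_n\rangle+\Gamma_n$, so that $W>e^{-2k}$ and $u_{j,n}W\le\ell_n$. We have
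$$\langle\eta_{j,n},T_jx_n\rangle-h_j(T_jx_n)=\langle\nabla g_j(x_n),x_n\rangle-g_j(x_n)\le W.$$
The gradient inequality for $h_j$, tested at $r\eta_{j,n}/\|\eta_{j,n}\|$, therefore gives $r\|\eta_{j,n}\|\lesssim r\omega(r)+W$. Take $r=\sqrt{W/\kappa(2k)}$. By (2.1), $r\gtrsim e^{-2k}$ and $\omega(r)\lesssim\kappa(2k)r$. Hence $\|\eta_{j,n}\|^2\lesssim\kappa(2k)W$. This is the first estimate, and (3.6) gives the second.

**(3)** Let $k\le s<t\le m$ and $n<n_t$. We have $b_j^-(y_t)\le e^{-2t}$ and $\|T_jy_t\|^2\lesssim e^{-2t}+b_j^+(y_t)$. By (2), (3.6) and Young's inequality,
$$u_{j,n}|\langle\eta_{j,n},T_jy_t\rangle|\le\tfrac12u_{j,n}b_j^+(y_t)+C\kappa(2m)\ell_n.$$
Put $S=\sum_jU_j(s,t)b_j^+(y_t)$. By (3.4) and (3.7),
$$S-C\kappa(2m)E(s,t)\le D(s,t)\le3S+C\kappa(2m)E(s,t).$$
In view of (1), Lemma 2.4 applies to $y_k,\dots,y_m$, with $\varepsilon_k=0$ and $\varepsilon_s=C\kappa(2m)E(s-1,s)$.

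**(4)** Fix $i$. Then $|\langle y_k-y_i,z_k\rangle|\lesssim\sum_{n\ge n_i}\ell_n$ for $k>i$, and $\langle y_i,z_k\rangle\to0$. Letting $i\to\infty$ gives $\langle y_k,y_{m(k)}\rangle\to0$. (Testing earlier steps against a later point is Bruck's idea [3].)

**(5)** By (1.3) and (3.5), $\|T_jy_m\|\lesssim e^{-\theta m}$ for every $j$. The gradients $\nabla q_j(T_jx_n)$ are bounded, so (3.6) shows that (4) applies with $z_k=y_{m(k)}$. □

For $\theta>1/2$, the factor $\kappa$ in (3) can in effect be replaced by its logarithm.

**Lemma 3.3.** *In the same setting, if $\theta>1/2$, then $L(10k)E(k,5k)\gtrsim1$ for all large $k$.*

*Proof.* Put $\varepsilon=(2\theta-1)/4$ and $\Lambda=\lceil L(10k)\rceil$. If $\Lambda\ge\varepsilon k$, apply Lemma 3.2(1) and (5) with $m=4k$. So assume $\Lambda<\varepsilon k$. Then $\bar\kappa:=\kappa(10k)\le e^{\varepsilon k}$.

Let $k<m\le5k$. The partial sums of $\langle d_n,f\rangle$ are bounded. Summing (3.4) with $z=f$ and using Lemma 3.2(2), we get
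$$U_j(k,m)\lesssim\sqrt{\bar\kappa}\,e^m\qquad(j\in J_1).$$
By the Cauchy–Schwarz inequality, for $j\in J_1$,
$$\sum_{n_k\le n<n_m}u_{j,n}|\langle\eta_{j,n},T_jy_m\rangle|\lesssim\big(\bar\kappa\,U_j(k,m)\big)^{1/2}e^{-\theta m}\lesssim\bar\kappa\,e^{-2\varepsilon m}\le e^{-\varepsilon k}.\tag{3.8}$$

Put $k_s=k+s\Lambda$ and $p=\lceil3k/\Lambda\rceil$, so that $4k\le k_p<k_{p+1}\le5k$. Let $0\le s<t\le p$ and $n<n_{k_t}$. Take $z=y_{k_{t+1}}$ in (3.4). By (3.5), (3.6) and Lemma 3.2(2), the terms with $j\in J_0$ are $O(\ell_n)$, because $\sqrt{\bar\kappa}\le e^\Lambda$. Replacing $b_j(z)$ by $b_j^+(z)$ also costs $O(\ell_n)$. With $S=\sum_{j\in J_1}U_j(k_s,k_t)b_j^+(y_{k_{t+1}})$, estimate (3.8) yields
$$\langle y_{k_t}-y_{k_s},y_{k_{t+1}}\rangle=S+O\big(E(k_s,k_t)+e^{-\varepsilon k}\big).$$
Furthermore, $D(k_s,k_t)=2\langle y_{k_t}-y_{k_s},y_{k_t}\rangle+O(E(k_s,k_t))$, and
$$2|\langle y_{k_t}-y_{k_s},y_{k_{t+1}}-y_{k_t}\rangle|\le\tfrac12D(k_s,k_t)+2D(k_t,k_{t+1}).$$

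Put $\varepsilon_s=C(\Lambda E(k_s,k_{s+1})+e^{-\varepsilon k})$ with $C$ large. By Lemma 3.2(1), $D(k_s,k_{s+1})\le\varepsilon_s$, and the last three relations give
$$S-\sum_{i=s}^t\varepsilon_i\le D(k_s,k_t)\le4S+\sum_{i=s}^t\varepsilon_i.$$
Lemma 2.4 now gives $D(k,k_p)\lesssim\Lambda E(k,5k)+ke^{-\varepsilon k}$. Lemma 3.2(5) completes the proof. □

**Theorem 3.1.** *Let the problem belong to $\mathcal P(\theta,\omega)$, and assume one of the following:*

(i) *$\theta=1$ and $\int_1^\infty dt/L(t)^2=\infty$;*

(ii) *$\theta>1/2$ and $\int_1^\infty dt/(tL(t))=\infty$;*

(iii) *$\theta>0$ and $\int_1^\infty dt/(t\kappa(t))=\infty$;*

(iv) *$\kappa$ is bounded.*

*Then every sequence generated by Algorithm 1 converges strongly to a point of $\Omega$.*

*Proof.* Suppose that the convergence is not strong.

**(i)** Put $m(k)=k+\lceil L(2k)\rceil$. By (1.3) and (3.5), $\|T_jy_{m(k)}\|$ and $b_j(y_{m(k)})$ are $O(e^{-m(k)})$ for all $j$. Let $z_k$ be the projection of $y_{m(k)}$ onto $\bigcap_j\ker b_j$. This fixed subspace has finite codimension, so $\|z_k-y_{m(k)}\|$ and $\|T_jz_k\|$ are $O(e^{-m(k)})$.

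By (3.4) and Lemma 3.2(2), $|\langle d_n,z_k\rangle|\lesssim\ell_n$ for $n<n_k$. Parts (4) and (1) of that lemma give $1/L(2k)\lesssim E(k,m(k))$ for large $k$. With $k_0$ large and $k_{i+1}=m(k_i)$,
$$\int_{k_0}^\infty\frac{dt}{L(2t)^2}\le\sum_i\frac2{L(2k_i)}\lesssim\sum_n\ell_n<\infty,$$
a contradiction.

**(ii)** Lemma 3.3 with $k=5^i$ gives $\sum_i1/L(10\cdot5^i)<\infty$. Since $L$ is nondecreasing, the integral in (ii) is finite, a contradiction.

**(iii)** Put $B=\lceil2/\theta\rceil$. Lemma 3.2(3) and (5) give $1/\kappa(2B^{i+1})\lesssim E(B^i,B^{i+1})$ for large $i$. So the integral in (iii) is finite, a contradiction.

**(iv)** By Lemma 3.2(3), $\{y_k\}$ is a Cauchy sequence. This contradicts $y_k\rightharpoonup0$ and $\|y_k\|\to r_\infty>0$. □

The following converse is proved in Section 4.

**Theorem 3.2.** *Let $\omega$ be a modulus, and assume one of the following:*

(i) *$\theta=1$ and $\int_1^\infty dt/L(t)^2<\infty$;*

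(ii) *$0<\theta<1$ and $\int_1^\infty dt/(tL(t))<\infty$;*

(iii) *$0<\theta<1/2$ and $\kappa(t)\gtrsim(\log t)^p$ for large $t$ and some $p>2$;*

(iv) *$\theta=0$ and $\kappa$ is unbounded.*

*Then $\mathcal P(\theta,\omega)$ contains a problem, whose only input set is the unit ball, with the following property. For all weights and all parameters satisfying (A1) and (A2), there is a starting point from which Algorithm 1 converges weakly but not strongly.*

*One can take $M=1$ in (i) and $M=3$ in (iv). In (ii) and (iii), $M$ depends only on $\theta$. In (ii) and (iv), all output sets but one are balls.*

**Corollary 3.1.** *Let $\theta\in\{0\}\cup(1/2,1]$. Algorithm 1 converges strongly for all problems in $\mathcal P(\theta,\omega)$, all admissible parameters and all starting points if and only if*
$$\int_1^\infty\frac{dt}{L(t)^2}=\infty\ \ (\theta=1),\qquad\int_1^\infty\frac{dt}{tL(t)}=\infty\ \ (\tfrac12<\theta<1),\qquad\sup_t\kappa(t)<\infty\ \ (\theta=0).$$

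**Remark 3.2.** For $0<\theta<1/2$ and $\kappa(t)\asymp(\log t)^p$, we do not decide the range $1<p\le2$. For $\theta=1/2$, we have only Theorem 3.1(iii) and Theorem 3.2(ii). The limit in Theorem 3.1 need not be $P_\Omega0$.

## 4. Examples

The examples follow a path of quarter circles through an orthonormal sequence, with a summable loss of norm. This device goes back to [1, 6]. Nested subspaces and widely separated scales are used for a related purpose in [8].

Let $p_m\ge2$ be nondecreasing integers with $\sum1/p_m<\infty$, and put $\delta_m=\pi/(2p_m)$. Take orthonormal vectors $\mathbf e_m,\mathbf f_{m,i}$, where $m\ge1$ and $0\le i<p_m$. Let $H$ be the closed span of
$$w_{m,i}=\cos(i\delta_m)\mathbf e_m+\sin(i\delta_m)\mathbf e_{m+1}+\delta_m^2\mathbf f_{m,i}.$$
The functional
$$a_{m,i}(x)=\delta_m^{-1}\langle x,\ \sin(i\delta_m)\mathbf e_m-\cos(i\delta_m)\mathbf e_{m+1}\rangle$$
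measures how many steps $x$ lags behind $w_{m,i}$. In all examples $N=1$, $c_1(x)=\|x\|^2-1$ and $0\in\Omega$. From now on $G=\max_{1\le j\le M}g_j^+$.

**Lemma 4.1.** *Assume (SA1)–(SA3). Suppose that for each $R\ge1$ there is $A\ge0$ such that, for all large $m$ and all $i$,*
$$\|x\|\le1,\quad G(x)\le G(Rw_{m,i})\quad\Longrightarrow\quad a_{m,i}(x)\le A.\tag{4.1}$$
*Then, for any admissible parameters and all sufficiently large $m_1$, Algorithm 1 started at $w_{m_1,0}/2$ does not converge strongly.*

*Proof.* By (3.3) with $z=0$, the iterates stay in the unit ball and the input projection does not move them. Moreover $\sum\tau_n\langle V(x_n),x_n\rangle\le1/\rho$. By (3.1) and (3.2), there is $A_0\ge1$ such that
$$\langle V(x),y\rangle\le A_0\langle V(x),x\rangle\qquad\text{if }\|x\|\le1\text{ and }G(y)\le G(x).\tag{4.2}$$
Put $P=\prod(1-\alpha_n)>0$ and $R=8A_0/(\rho P)$. Take $A$ from (4.1) and $B$ with $(B-1)P/8-2>A$. Let $m_1$ be so large that (4.1) holds and $B\delta_m^2<1$ for $m\ge m_1$, and that $\prod_{m\ge m_1}(1-B\delta_m^2)^{-p_m}\le2$.

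Order the pairs $(m,i)$ with $m\ge m_1$ lexicographically. Put $\mu_{m_1,0}=1$, and give the successor of $(m,i)$ the weight $\mu_{m,i}/(1-B\delta_m^2)$. All weights lie in $[1,2]$. Define the Lipschitz function
$$\Phi(x)=\sup_{m\ge m_1,\ i}\mu_{m,i}\langle x,w_{m,i}\rangle.$$

Let $\|x\|\le1$ and $\Phi(x)\ge P/4$. Since $w_{m,i}\rightharpoonup0$, the supremum is attained at some $w=w_{m,i}$, and $\langle x,w\rangle\ge P/8$. For the successor $w'$, with $\delta=\delta_m$,
$$\cos\delta\,\langle x,w\rangle-\delta\sin\delta\;a_{m,i}(x)-2\delta^2\le\langle x,w'\rangle\le(1-B\delta^2)\langle x,w\rangle.$$
Hence $a_{m,i}(x)>A$, and (4.1) gives $G(x)>G(Rw)\ge0$. In particular $x\notin\Omega$, and (4.2) applies to $y=Rw$.

Thus, as long as $\Phi(x_n)\ge P/4$,
$$\Phi(x_{n+1})\ge(1-\alpha_n)\Phi(x_n)-\frac{2A_0}R\tau_n\langle V(x_n),x_n\rangle.$$
Since $\Phi(x_0)\ge1/2$, induction gives $\Phi(x_n)\ge P/2-2A_0/(R\rho)=P/4$ for all $n$. A strong limit would therefore lie outside $\Omega$, contrary to Lemma 3.1. □

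**Lemma 4.2.** *Let $\mathcal H=\bigoplus_{m\ge0}\mathcal H_m$ be a Hilbert sum. For $m\ge1$, let $\psi_m\ge0$ be convex on $\mathcal H_m$, with $\psi_m(0)=0$ and with a $1$-Lipschitz gradient of norm at most $1$. Let $\sigma_m\downarrow0$ and $K_m>0$ satisfy $K_m\sigma_m\lesssim\omega(\sigma_m)$, and $K_{m+1}\sigma_{m+1}\le K_m\sigma_m/2$ for large $m$. Then*
$$q(y,s)=q_0(y,s)+\sum_{m\ge1}K_m\sigma_m^2\psi_m(y_m/\sigma_m),\qquad q_0(y,s)=s+\tfrac12s^2+\tfrac12\|y\|^2,$$
*satisfies (SA2) on $\mathcal H\oplus\mathbb R$.*

*Proof.* The series of gradients converges uniformly. The function $q$ is $1$-strongly convex, and $q(0,-1)<0$. Let $\|y-y'\|=r>0$. The gradient of the $m$-th term changes by at most $K_m\min\{\|y_m-y_m'\|,2\sigma_m\}$, and these changes are mutually orthogonal. If $\sigma_m\ge r$, then $K_m\lesssim\omega(r)/r$, so these terms contribute $O(\omega(r))$ in total. The sum of $K_m\sigma_m$ over the remaining $m$ is bounded by a multiple of its first term, which is $O(\omega(r))$. □

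The function $q_0$ also satisfies (SA2), and $\{q_0\le0\}$ is a ball. Let $\chi(s)=\int_0^s\min\{1,u^+\}\,du$, so that $s-\frac12\le\chi(s)\le s^+$. In the first two examples, $\mathcal H_0=\{0\}$, $\mathcal H_m=\mathbb R^{p_m}$ and
$$\psi_m(y)=\sum_{l=0}^{p_m-1}4^{-l-1}\chi(y_l).$$
Write $a_m=(a_{m,l})_l$. Since $a_{m,l}(w_{m,i})=\delta_m^{-1}\sin((l-i)\delta_m)\le(l-i)^+$,
$$\psi_m(Ra_m(w_{m,i}))\le R4^{-i},\qquad\psi_m(y)\ge4^{-i-1}(y_i-\tfrac12).\tag{4.3}$$

**Example 4.1** (Theorem 3.2(i)). Here $L(t)\to\infty$. Choose $t_1\ge1$ with $L(t_1)\ge100$, and put
$$p_m=\lfloor L(t_m)/10\rfloor,\quad t_{m+1}=t_m+p_m,\quad s_m=e^{-t_m},\quad\sigma_m=s_{m+2},\quad K_m=s_m^2/\sigma_m^2.$$
By (2.1), $10\le p_m\le p_{m+1}\le1.2p_m$, and $L\le12p_m$ on $[t_m,t_{m+1}]$. Hence
$$\sum_m\frac1{p_m}\le144\int_{t_1}^\infty\frac{dt}{L(t)^2}<\infty.$$
Also $K_m\le e^{5p_m}\le\kappa(t_m)\le\omega(\sigma_m)/\sigma_m$, and $K_{m+1}\sigma_{m+1}/(K_m\sigma_m)=e^{p_{m+2}-2p_m}\le1/2$. Take $q_1$ from Lemma 4.2 and the bounded operator $T_1x=((\sigma_ma_m(x))_m,0)$. Then
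$$G(x)=\sum_k\Big(\tfrac12\sigma_k^2\|a_k(x)\|^2+s_k^2\psi_k(a_k(x))\Big).$$

Let $w=w_{m,i}$. The vector $a_k(w)$ vanishes unless $|k-m|\le1$, and its entries are at most $p_k$ in absolute value. The entries of $a_{m-1}(w)$ are nonpositive. By (4.3) and $s_{m+1}^2=e^{-2p_m}s_m^2$,
$$G(Rw)\lesssim Rs_m^24^{-i}+R^2p_m^3s_{m+1}^2\lesssim R^2s_m^24^{-i}.$$
The second inequality in (4.3) now gives (4.1), with $A=O(R^2)$. □

The remaining examples use $d$ further output sets in rotation. Fix an integer $d\ge2$ and put $\zeta=1-3/(2d)$. Let $p_m$ grow at most polynomially. Let $0<t_1<t_2<\cdots$ have nondecreasing gaps that grow at least exponentially, and put
$$\sigma_m=e^{-t_m},\qquad\gamma_m=\sigma_m^\zeta.$$
For $k\le m-d$ we have $t_{k+1}-t_k\le(t_m-t_k)/d$. Hence $\gamma_k\sigma_m/(\gamma_m\sigma_{k+1})\le e^{-(t_m-t_k)/(2d)}$. It follows that, for every constant $C$,
$$e^{Cp_m}\Big(\frac{\sigma_m}{\sigma_{m-1}}+\frac{\sigma_m^2}{\gamma_m}+\sum_{k\le m-d}\frac{\gamma_k\sigma_m}{\gamma_m\sigma_{k+1}}+\sum_{k>m}p_{k+1}^3\frac{\gamma_k}{\gamma_m}\Big)\to0.\tag{4.4}$$

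The functionals $\varphi_{m,i}=\delta_m^{-2}\langle\cdot,\mathbf f_{m,i}\rangle$ are biorthogonal to the $w_{m,i}$. Put $Y_0=0$ and
$$X_m=\sum_i\cos(i\delta_m)\varphi_{m,i},\qquad Y_m=\sum_i\sin(i\delta_m)\varphi_{m,i}.$$
These have norm at most $p_m^3$, and $\langle x,\mathbf e_m\rangle=X_m(x)+Y_{m-1}(x)$ on $H$. Congruences below are modulo $d$.

**Example 4.2** (Theorem 3.2(ii) and (iv)). In case (ii), choose $d$ and $\vartheta>1$ with $\theta\vartheta<\zeta$, and put
$$t_m=\vartheta^m,\qquad p_m=2+\lfloor\min\{m^2,L(t_m)/2\}\rfloor.$$
The integral condition gives $\sum1/p_m<\infty$. In case (iv), take $d=2$ and $p_m=2+m^2$, and choose $t_m>0$ with $t_{m+1}\ge2t_m$ and $\kappa(t_m)\ge5^{p_m}$. In both cases $K_m:=5^{p_m}\lesssim\kappa(t_m)$. Take $q_1$ from Lemma 4.2.

Put $\hat a_{m,i}=\delta_m^{-1}(\sin(i\delta_m)X_m-\cos(i\delta_m)Y_m)$, so that
$$a_{m,i}=\hat a_{m,i}+\delta_m^{-1}\big(\sin(i\delta_m)Y_{m-1}-\cos(i\delta_m)X_{m+1}\big).\tag{4.5}$$
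The vector $\hat a_m(w_{k,l})$ vanishes for $k\ne m$ and equals $a_m(w_{m,l})$ for $k=m$. The entries $i=0,1$ show that $|X_m(x)|+|Y_m(x)|\lesssim\|\hat a_m(x)\|$.

For $c=1,\dots,d$, define
$$Sx=(\sigma_m\hat a_m(x))_m,\qquad b_c=\sum_{m\equiv c}\gamma_mX_{m+1},$$
$$T_1x=(Sx,0),\qquad T_{1+c}x=(Sx,-b_c(x)),\qquad q_{1+c}=q_0.$$
We have $\|Sx\|\le\|T_jx\|$ for all $j$. In case (ii), for $\|x\|\le1$,
$$|b_c(x)|\lesssim\sum_m\gamma_mp_{m+1}^3\big(\|Sx\|/\sigma_{m+1}\big)^\theta\lesssim\|Sx\|^\theta,$$
because $\theta\vartheta<\zeta$. Thus (1.3) holds.

Fix $R$, and let $w=w_{m,i}$ with $m$ large. Then $0\le b_c(Rw)\le2$, so $g_{1+c}(Rw)\le g_1(Rw)$. By (4.3),
$$G(Rw)\le\sigma_m^2(R^2p_m^3+RK_m4^{-i})\lesssim R^2\sigma_m^2K_m4^{-i}.$$
Suppose that $\|x\|\le1$ and $G(x)\le G(Rw)$. The bound on $g_1(x)$ gives
$$\hat a_{m,i}(x)\lesssim R^2,\qquad|X_k(x)|+|Y_k(x)|\lesssim R\sqrt{K_m}\,\sigma_m/\sigma_k.$$
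In particular $Y_{m-1}(x)=o(\delta_m)$ by (4.4). For $c\equiv m$, we have $-b_c(x)\le g_{1+c}(x)\lesssim R^2K_m\sigma_m^2$. Isolating the $m$-th term of $b_c$,
$$-X_{m+1}(x)\lesssim R^2K_m\frac{\sigma_m^2}{\gamma_m}+R\sqrt{K_m}\sum_{k\le m-d}\frac{\gamma_k\sigma_m}{\gamma_m\sigma_{k+1}}+\sum_{k>m}p_{k+1}^3\frac{\gamma_k}{\gamma_m}=o(\delta_m).$$
These estimates are uniform in $x$ and $i$, so (4.5) gives (4.1). □

**Example 4.3** (Theorem 3.2(iii)). Write $p=2+3\varepsilon$. Choose $d$ and $\vartheta>1$ with $\theta\vartheta<\zeta/2$, and put
$$t_m=\vartheta^m,\qquad p_m=1+\lceil m^{1+\varepsilon}\rceil,\qquad s_m=(\gamma_mm^{-\varepsilon})^{1/2},\qquad K_m=m^\varepsilon p_m^2.$$
Since $\log(1/s_m)\ge\zeta\vartheta^m/2$, we have $K_m\asymp m^p\lesssim\omega(s_m)/s_m$.

Take $q$ from Lemma 4.2 with $s_m$ in place of $\sigma_m$, with $\mathcal H_0=\ell^2$ and $\mathcal H_m=\mathbb R^{p_m}$, and with $\psi_m(y)=\chi(\|y^-\|)$. This $\psi_m$ is admissible, being the Moreau envelope of the distance to the nonnegative orthant. Define
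$$Sx=\big(\sigma_m2^{-i}\varphi_{m,i}(x)\big)_{m,i},\qquad b_c(x)=\sum_{m\equiv c}\gamma_m\langle x,\mathbf e_m+\mathbf e_{m+1}\rangle,$$
$$Z_{m,l}=X_{m+1}+\sum_{l<k<p_m}\varphi_{m,k}\qquad(0\le l<p_m).$$
Let $T_1x=(Sx,0)$ and $q_1=q_0$. For $c=1,\dots,d$, let $q_{1+c}=q$ and $T_{1+c}x=(y,-b_c(x))$. Here $y_0=Sx$, $y_m=s_mZ_m(x)/\sqrt{p_m}$ for $m\ge1$ with $m\equiv c$, and the other blocks vanish. Then $g_1=\frac12\|S\cdot\|^2$ and
$$g_{1+c}=g_1-b_c+\tfrac12b_c^2+\sum_{m\equiv c}\gamma_m\Big(\frac{\|Z_m\|^2}{2m^\varepsilon p_m}+p_m^2\,\chi\Big(\frac{\|Z_m^-\|}{\sqrt{p_m}}\Big)\Big).\tag{4.6}$$

For $\|x\|\le1$ we have $|\varphi_{k,l}(x)|\le p_k^22^{p_k}(\|Sx\|/\sigma_k)^\theta$. The block $y_m$ and the $m$-th term of $b_c$ involve only $\varphi_{k,l}$ with $|k-m|\le1$, with coefficients $O(\sqrt{\gamma_m})$. Therefore
$$\|Sx\|\le\|T_jx\|\lesssim\|Sx\|^\theta\Big(1+\sum_me^{Cp_{m+1}-(\zeta/2-\theta\vartheta)t_m}\Big)\lesssim\|Sx\|^\theta,$$
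and (1.3) holds.

Fix $R$, and let $w=w_{m,i}$ with $m$ large. The vector $Z_k(w)$ is nonnegative and vanishes unless $k\in\{m-1,m\}$. It satisfies $\|Z_k(w)\|^2/p_k\le\langle w,\mathbf e_k+\mathbf e_{k+1}\rangle$. Since $0\le b_c(w)\to0$, (4.6) gives $g_{1+c}(Rw)\le g_1(Rw)$. Thus $G(Rw)=\frac12R^2\sigma_m^24^{-i}$.

Suppose that $\|x\|\le1$ and $G(x)\le G(Rw)$. The bound on $g_1(x)$ gives
$$|\varphi_{k,l}(x)|\le R\,2^{l-i}\sigma_m/\sigma_k.\tag{4.7}$$
Hence $Y_{m-1}(x)=o(\delta_m)$, and $|\langle x,\mathbf e_k+\mathbf e_{k+1}\rangle|\lesssim R2^{p_m}\sigma_m/\sigma_{k+1}$ for $k\le m-d$. For $c\equiv m$, (4.4) now gives $b_c(x)\le(\sqrt2+o(1))\gamma_m$. Also $g_{1+c}(x)\le G(Rw)=o(\gamma_m)$. By (4.6), $p_m^2\chi(\|Z_m^-(x)\|/\sqrt{p_m})\le2$ for large $m$, and so
$$\sum_lZ_{m,l}^-(x)\le\sqrt{p_m}\,\|Z_m^-(x)\|\le2.$$

Finally, summation by parts gives, with $\delta=\delta_m$,
$$a_{m,i}=\frac{\sin(i\delta)}\delta Y_{m-1}+\sum_{l<i}\frac{\sin((i-l)\delta)}\delta\varphi_{m,l}-\sum_{l\ge i}\frac{\sin((l+1-i)\delta)-\sin((l-i)\delta)}\delta Z_{m,l}.$$
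The coefficients in the last sum lie in $[0,1]$. By (4.7), $a_{m,i}(x)\le o(1)+2R+2$, uniformly in $x$ and $i$. This is (4.1). □

Lemmas 3.1 and 4.1, applied to these three examples, prove Theorem 3.2.
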